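# A LEAST-SQUARES PROOF OF THE DUALITY AND EFFICIENCY THEOREMS FOR DATA ENVELOPMENT ANALYSIS WITH INFINITELY MANY DECISION-MAKING UNITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Extended Dual Theorem of Charnes, Cooper and Wei, for a compact set of decision-making units with positive continuous inputs and outputs, is derived from one least-squares problem with a fixed number of terms. No separation or duality theorem is invoked, and no cone has to be proved closed. For linear input and output functions, the same argument gives their equivalence between DEA efficiency and Pareto efficiency over the cone generated by the units. Of their three further assumptions, one holds automatically and either of the other two suffices.

**Key Words**

Data Envelopment Analysis; Semi-infinite Programming; Pareto Efficiency; Least Squares

## 1. Introduction

The CCR ratio model [1] of Data Envelopment Analysis (DEA) rates a decision-making unit (DMU) against finitely many others. Charnes, Cooper and Wei [2] extended it to a compact set of DMUs with positive continuous inputs and outputs. Their main result has two parts. The resulting semi-infinite programs have equal values and the dual value is attained [2, Theorem 2]. Under linearity and three regularity assumptions, DEA efficiency coincides with Pareto efficiency over the cone generated by the DMUs [2, Theorems 9 and 10]. Related equivalences for other DEA models appear in [3] and [4].

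The proof in [2] regularizes the programs, verifies that a system of inequalities is canonically closed, and applies the inhomogeneous Haar theorem [5]. The equivalence requires a second pair of programs and a second application of that theorem. The shortest complete route known to us is the textbook one [6], [7]: prove Carathéodory's reduction theorem, deduce that a cone is closed, and separate a point from it. Even Kager's short treatment of finitely many vectors [8] first proves closedness and then takes a nearest point. Separation is avoided in [9] by developing Fourier–Motzkin elimination for infinite systems. Closedness is avoided in [10] by using Fenchel–Rockafellar duality.

We minimize a squared violation over sums of just $m+s+1$ DMUs, where $m$ and $s$ count the inputs and outputs. The minimum exists by compactness. One linear dependence frees a term of the optimal sum, and any DMU can be tried in its place. The violation is therefore a vector of weights valid for all DMUs at once. Both parts of the result follow in a few lines.

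The ingredients are classical. Lemma 1 is a known kind of Farkas–Haar statement. Least-squares residuals serve as multipliers in Dax's proof of Farkas' lemma [11], and a quadratic penalty yields linear programming duality in [12]. Removing a term by linear dependence is Carathéodory's step, and exchanging a superfluous term at a nearest point occurs in Wolfe [13] and Bárány [14]. Adding one multiplier vector for each criterion, as in Section 3, is a device used by Geoffrion [15]. Our contribution is to arrange these ideas into a direct proof of the theorems of [2], under fewer assumptions.

## 2. Model and Duality

The DMUs are the points of a set $X\subset\mathbb R^k$. DMU $x$ has input vector $f(x)\in\mathbb R^m$ and output vector $g(x)\in\mathbb R^s$, and $x^0\in X$ is the DMU being rated. All vector inequalities are componentwise. The assumptions are numbered as in [2].

**Assumption (A1).** The functions $f$ and $g$ are continuous and strictly positive on $X$.

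**Assumption (A2).** The set $X$ is compact.

In [2], positivity is required on all of $\mathbb R^k$. We use the weaker form because the stronger one is incompatible, at the origin, with the linearity assumed later.

The two programs are

$$
(P)\quad
\begin{cases}
V_P=\inf\ w^Tf(x^0)\\
\text{s.t.}\quad w^Tf(x)-\mu^Tg(x)\ge 0\quad\text{for all }x\in X,\\
\qquad\ \mu^Tg(x^0)=1,\quad w\ge0,\quad \mu\ge0,
\end{cases}
$$

and

$$
(D)\quad
\begin{cases}
V_D=\sup\ z\\
\text{s.t.}\quad \sum_{x\in X}\lambda(x)f(x)+s^-=f(x^0),\\
\qquad\ -\sum_{x\in X}\lambda(x)g(x)+s^+=-z\,g(x^0),\\
\qquad\ \lambda\ge0,\quad s^-\ge0,\quad s^+\ge0,
\end{cases}
$$

where only finitely many $\lambda(x)$ are nonzero.

Put $n=m+s$ and define, in $\mathbb R^n$,

$$
h(x)=(f(x),-g(x)),\qquad h^0=h(x^0),\qquad b(z)=(f(x^0),-z\,g(x^0)).
$$

Let $K$ be the set of finite nonnegative combinations of the vectors $h(x)$, $x\in X$, and let

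$$
Y=\{y=(w,\mu)\ge0:\ y^Th(x)\ge0\ \text{ for all }x\in X\}.
$$

The feasible solutions of (P) are the $y\in Y$ with $\mu^Tg(x^0)=1$. Program (D) maximizes $z$ subject to $c\le b(z)$ and $c\in K$, with slacks $(s^-,s^+)=b(z)-c$.

**Lemma 1.** Assume (A1) and (A2), and let $b\in\mathbb R^n$. If $y^Tb\ge0$ for all $y\in Y$, then $c\le b$ for some $c\in K$.

**Proof.** Write $u_+$ for the componentwise positive part of $u$. The function $\varphi(c)=\|(c-b)_+\|^2$ is differentiable, with gradient $2(c-b)_+$. Minimize it over the sums

$$
c=\sum_{j=1}^{n+1}\lambda_jh(x^j),\qquad \lambda_j\ge0,\quad x^j\in X. \tag{1}
$$

The first coordinate of $c$ is at least $(\min_X f_1)\sum_j\lambda_j$. Hence $\varphi(c)\to\infty$ as $\sum_j\lambda_j\to\infty$, uniformly in the $x^j$, and the minimum is attained by compactness. Fix an optimal sum $c$ and put $y=(c-b)_+$.

The $n+1$ vectors $h(x^j)\in\mathbb R^n$ satisfy a relation $\sum_j\alpha_jh(x^j)=0$ with some $\alpha_j>0$. Replace $\lambda$ by $\lambda-\theta\alpha$, where $\theta=\min\{\lambda_j/\alpha_j:\alpha_j>0\}$. This preserves $c$ and $\lambda\ge0$, and makes one coefficient zero.

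Consequently $c+t\,h(x)$ has the form (1) for every $x\in X$ and $t\ge0$. So does $tc$. Differentiating $\varphi$ along these two paths, at $t=0$ and $t=1$ respectively, gives

$$
y^Th(x)\ge0\quad\text{for all }x\in X,\qquad y^Tc=0.
$$

Thus $y\in Y$, and

$$
\|y\|^2=y^T(c-b)=-y^Tb\le0.
$$

Therefore $y=0$, which says that $c\le b$. Q.E.D.

**Theorem 1 (Extended Dual Theorem [2, Theorem 2]).** Assume (A1) and (A2). Then $V_P=V_D$, and the supremum in (D) is attained.

**Proof.** Program (P) is feasible: choose any $\mu\ge0$ with $\mu^Tg(x^0)=1$, and any $w\ge0$ with $w_1\ge\max_X(\mu^Tg/f_1)$. Its constraint at $x^0$ then gives $1\le V_P<\infty$.

If $y$ is feasible for (P), and $c\in K$ satisfies $c\le b(z)$, then

$$
0\le y^Tc\le y^Tb(z)=w^Tf(x^0)-z.
$$

Hence $V_D\le V_P$.

Every $y=(w,\mu)\in Y$ satisfies

$$
y^Tb(V_P)=w^Tf(x^0)-V_P\,\mu^Tg(x^0)\ge0.
$$

This is clear if $\mu=0$, and otherwise it holds because $y/\mu^Tg(x^0)$ is feasible for (P). Lemma 1 supplies $c\in K$ with $c\le b(V_P)$. So (D) has a feasible solution with $z=V_P$. Q.E.D.

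**Assumption (A3)** of [2] is that (P) has an optimal solution. We do not use it, and it follows from (A1) and (A2). Indeed, the feasible points with $w^Tf(x^0)\le V_P+1$ form a nonempty closed set, which is bounded because $f(x^0)>0$ and $g(x^0)>0$.

**Definition 1.** DMU $x^0$ is *DEA efficient* if $V_P=1$ and (P) has an optimal solution with $w>0$ and $\mu>0$.

Since $V_P\ge1$, division by $\mu^Tg(x^0)$ shows that this is equivalent to

$$
y^Th^0=0\quad\text{for some }y\in Y\text{ with }y>0. \tag{2}
$$

**Assumption (A4).** If every optimal solution of (D) has $s^-=0$ and $s^+=0$, then (P) has an optimal solution with $w>0$ and $\mu>0$.

## 3. DEA Efficiency and Pareto Efficiency

Let $C(X)$ be the set of finite nonnegative combinations of points of $X$. The multiobjective program of interest is

$$
(VP')\quad
\begin{cases}
V\text{-}\min\ (f(x),-g(x))\\
\text{s.t.}\quad x\in C(X).
\end{cases}
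$$

**Definition 2.** The point $x^0$ is *Pareto efficient* for (VP′) if no $x\in C(X)$ has $h(x)\le h^0$ and $h(x)\ne h^0$.

**Assumption (A5).** The functions $f$ and $g$ are linear on $\mathbb R^k$.

The only use of (A5) is that it gives $h(C(X))=K$. Pareto efficiency therefore reads

$$
c\in K,\quad c\le h^0\quad\Longrightarrow\quad c=h^0. \tag{3}
$$

Let $e_1,\dots,e_n$ be the unit vectors of $\mathbb R^n$, and let $e$ be their sum.

**Assumption (A6).** The following program has an optimal solution:

$$
(\bar P)\quad \min\ y^Th^0\quad\text{s.t.}\quad y\in Y,\quad y\ge e.
$$

Theorems 9 and 10 of [2] are the two directions of the next theorem, with all of (A1)–(A6) assumed. Either one of the two cases in the proof is enough to recover them.

**Theorem 2.** Assume (A1), (A2), (A5), and at least one of (A4) and (A6). Then DMU $x^0$ is DEA efficient if and only if $x^0$ is Pareto efficient for (VP′).

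**Proof.** Let $y$ be as in (2). If $c\in K$, $c\le h^0$ and $c\ne h^0$, then $0\le y^Tc<y^Th^0=0$, which is impossible. So (2) implies (3).

Conversely, suppose that (3) holds.

*Case (A4).* By Theorem 1, (D) has optimal solutions, and each has $z=V_P\ge1$. Each therefore satisfies

$$
c\le b(z)\le b(1)=h^0,
$$

and (3) forces equality throughout. Hence $V_P=1$ and all the slacks vanish. By (A4), DMU $x^0$ is DEA efficient.

*Case (A6).* Fix $\varepsilon>0$. For each $i$, (3) shows that no $c\in K$ satisfies $c\le h^0-\varepsilon e_i$. By Lemma 1 there is $y^i\in Y$ with

$$
0\le (y^i)^Th^0<\varepsilon\,y^i_i .
$$

In particular $y^i_i>0$, so we may scale $y^i$ to have $y^i_i=1$. Then $y=\sum_i y^i$ is feasible for $(\bar P)$, and $y^Th^0<n\varepsilon$. Since $\varepsilon$ is arbitrary and the objective is nonnegative on $Y$, the value of $(\bar P)$ is zero. The optimal solution provided by (A6) satisfies (2). Q.E.D.

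**Corollary 1.** Assume (A1), (A2) and (A5), and let $x^0$ be Pareto efficient for (VP′). Then (A4), (A6) and the DEA efficiency of $x^0$ are equivalent.

**Proof.** Each of (A4) and (A6) gives DEA efficiency by Theorem 2. Conversely, DEA efficiency contains the conclusion of (A4). It also gives (A6), since a large multiple of the vector in (2) is feasible for $(\bar P)$ with objective zero. Q.E.D.

Assumptions (A4) and (A6) cannot both be omitted from Theorem 2. The obstacle is the familiar difference between efficiency and proper efficiency [15]. For example, take

$$
X=\{(1,\ 1+\cos\tau,\ 1+\sin\tau):0\le\tau\le\pi/2\},
$$

with $f(x)=x_1$, $g(x)=(x_2,x_3)$ and $x^0=(1,2,1)$. Then (A1), (A2) and (A5) hold. A combination $c\le h^0$ must satisfy

$$
\sum_j\lambda_j\le1,\qquad \sum_j\lambda_j(1+\cos\tau_j)\ge2.
$$

It therefore has total weight one, all placed at $\tau=0$. Thus $x^0$ is Pareto efficient.

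On the other hand, if $y\in Y$ and $y^Th^0=0$, then $w=2\mu_1+\mu_2$, and the constraints become

$$
\mu_2\sin\tau\le\mu_1(1-\cos\tau).
$$

Dividing by $\sin\tau$ and letting $\tau\downarrow0$ gives $\mu_2=0$. So $x^0$ is not DEA efficient.

## 4. Case of Finitely Many DMUs

Now let $X\subset\mathbb R^{m+s}$ be a finite set of strictly positive input–output pairs, and let $f$ and $g$ be the coordinate projections. Then (A1), (A2) and (A5) hold. We verify (A6) by the usual vertex argument, so that this case also needs no outside duality theorem.

**Lemma 2.** For such a set $X$, Assumption (A6) holds.

**Proof.** Program $(\bar P)$ is feasible: take every $\mu_r=1$ and every $w_i$ large. Suppose that a feasible $y$ is not uniquely determined by its active constraints, read as equations. Choose $d\ne0$ orthogonal to their normals. After a change of sign if necessary, either $d^Th^0<0$, or $d^Th^0=0$ and some $d_i<0$.

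Along $y+td$, $t\ge0$, the active constraints remain active and the objective does not increase. One of the constraints $y^Th^0\ge0$ and $y_i\ge1$ eventually fails. At the last feasible $t$, an additional constraint is therefore active.

Repeating this finitely often, we reach a feasible point that is determined by its active constraints and has no larger objective. There are only finitely many such points, so the best of them is optimal. Q.E.D.

Theorem 2 and Lemma 2 together give the finite form of the equivalence.

**Theorem 3 ([2, Theorem 11(ii)]).** Among finitely many DMUs with strictly positive inputs and outputs, a DMU is DEA efficient if and only if its input–output pair is Pareto efficient for (VP′).
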